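\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,fullpage}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\N}{\mathbb N}
\newcommand{\E}{\mathbb E}
\newcommand{\mH}{\mathcal H}
\newcommand{\mG}{\mathcal G}
\newcommand{\Gd}{\mathcal G_{\mathrm{den}}}
\newcommand{\Rn}{\mathscr R_n}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\lc}{\underline c}
\newcommand{\uc}{\overline c}
\allowdisplaybreaks

\begin{document}
\title{Exact minimax rates for optimal transport maps between infinite-dimensional spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

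\begin{abstract}
We determine how accurately a $\gamma$-smooth optimal transport map on $\ell^2$ can be estimated from two unpaired samples. Ponnoprat and Imaizumi proposed two models for this problem. Under mixed smoothness, we find the minimax risk of both up to constant factors. In the first model the source satisfies a Poincar\'e inequality. The exponent is then $(2+4\alpha)/(2+5\alpha)$, where $\alpha$ is the inverse smoothness index, rather than the previously stated $2/(2+\alpha)$. Our bounds are sharp jointly in the sample size and the Poincar\'e constant. In the second model the finite-dimensional marginals of the source have bounded densities, and the rate was known up to a factor $n^{o(1)}$. For superlinear smoothness weights we show that this factor is a constant or an explicit power of $\log n$. For sublinear weights the exponent can drop to $1/2$. Under anisotropic smoothness we obtain the exact exponents. All upper bounds come from one trace inequality for the semi-dual estimator.
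\end{abstract}
\maketitle

\section{Introduction}

\subsection{Background}
An optimal transport (OT) map moves one probability measure onto another at the least mean squared displacement. When the observations are functions, the measures live on an infinite-dimensional space, which we identify with $\ell^2$. Given independent samples $X_1,\dots,X_n\sim P$ and $Y_1,\dots,Y_n\sim Q=(T_0)_\#P$, the task is to recover the OT map $T_0$. For a model $\mG$, that is, a set of pairs $(P,T_0)$, the \emph{minimax risk} is
\[
\Rn(\mG)=\inf_{\overline T}\sup_{(P,T_0)\in\mG}\E\|\overline T-T_0\|_{L^2(P)}^2 .
\]

Ponnoprat and Imaizumi showed that this risk decays polynomially if the potential of $T_0$ is $\gamma$-smooth, so that it becomes smoother along later coordinates. Their paper exists in two versions, with different models. The earlier version \cite{PIa} assumes a Poincar\'e inequality for $P$ and states the rate $n^{-2/(2+\alpha)}$ up to logarithms, for an inverse smoothness index $\alpha\le1$. The revised version \cite{PIb} changes the class of maps and instead bounds the densities of the finite-dimensional marginals. For a family of smoothness maps it obtains the rate $n^{-2/(2+\theta)}$ up to a factor $n^{o(1)}$, with the index $\theta$ of \eqref{eq:theta}. Neither version determines the order of the risk.

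\subsection{Our result}
We determine that order in both models under mixed smoothness, with weights $1/2<a_1\le a_2\le\cdots$. Here $\alpha=1/a_1$. Put $b=2+1/\alpha$, let $m$ be the number of weights equal to $a_1$, and let $\nu$ be the number equal to $1/\theta$.

\begin{theorem}[Informal version of Corollary \ref{cor:main}]
If the source has Poincar\'e constant at most $\kappa\in[1,\sqrt n]$, the minimax risk in the model of \cite{PIa} is of order
\[
\frac1\kappa\left(\frac{\kappa^2\log^{m-1}(en/\kappa^2)}{n}\right)^{2b/(2b+1)},
\]
uniformly in $n$ and $\kappa$. If $a_i/i\to\infty$, the minimax risk in the model of \cite{PIb} is of order
\[
\left(\frac{\log^\nu n}{n}\right)^{2/(2+\theta)} .
\]
\end{theorem}

Three consequences follow. (i) Since $2b/(2b+1)=(2+4\alpha)/(2+5\alpha)>2/(2+\alpha)$, the upper bound of \cite{PIa} improves by a power of $n$, and over the wider range $\alpha<2$. In particular, the rate stated there is not minimax (Remark \ref{rem:old}). (ii) The factor $n^{o(1)}$ of \cite{PIb} can be removed when $\nu=0$. When $\nu>0$, every estimator pays a logarithm that the known lower bound does not detect. (iii) Our bounds for the second model hold even though the source may be singular with respect to the uniform measure. Some growth condition on the weights is needed for this: if $a_i\asymp i^q$ with $0<q<1$, the risk can be $n^{-1/2+o(1)}$. Table \ref{tab} gives an example.

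\begin{table}[ht]
\centering
\begin{tabular}{l|cc}
Model & Previous statement & This paper\\ \hline
Poincar\'e, fixed $\kappa$ & $n^{-2/3}$ up to logarithms \cite{PIa} & $(\log^2 n/n)^{6/7}$\\
Marginal densities & $n^{-8/9+o(1)}$ \cite{PIb} & $(\log n/n)^{8/9}$
\end{tabular}
\medskip
\caption{Rates for mixed smoothness with $a=(1,1,1,4,5^2,6^2,\dots)$. The last column is exact up to constants.}\label{tab}
\end{table}

\subsection{Related work}\leavevmode

\textbf{OT map estimation:}
H\"utter and Rigollet \cite{HR} introduced the semi-dual estimator and found the rate for H\"older maps on $\R^d$ up to logarithms. Plug-in estimators and stability bounds are developed in \cite{MBNW,BM}, and potentials in a reproducing kernel Hilbert space are used in \cite{MVBVR,PIb}. The result closest to ours for Poincar\'e sources is due to Divol, Niles-Weed and Pooladian \cite{DNP}; see also \cite{DLX}. On $\R^d$ they prove the upper bound $n^{-2/(2+r)}$, up to logarithms, for potentials with entropy exponent $r<2$. With $r=1/b$, this predicts the exponent of our upper bound for fixed $\kappa$. Our contributions in this model are the matching lower bound, the exact logarithm and the dependence on $\kappa$. In the second model, the index $\theta$ and the cosine perturbations used for the lower bound come from \cite{PIb}.

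\textbf{Tools from other areas:}
Our trace functional is a variant of the effective dimension in kernel ridge regression \cite{CD}. Averaging a measure over the iterates of a map, which we use to build unfavourable sources, is the classical device of Krylov--Bogolyubov and F{\o}lner.

\subsection{Notation}
The norm of $\ell^2$ is $\|\cdot\|$. The sets $\Z_0^\infty$ and $\N_0^\infty$ consist of the finitely supported sequences of integers and of nonnegative integers. For $l\in\Z_0^\infty$, let $d(l)$ be the index of the last nonzero entry, with $d(0)=0$. The \emph{scale} $s(l)\in\N_0^\infty$ is defined by $\lfloor2^{s_i-1}\rfloor\le|l_i|<2^{s_i}$, so exactly $2^{|s|}$ elements of $\Z_0^\infty$ have scale $s$. Here $|s|=\sum_is_i$, and we put $\rho(s)=\max_is_i$. A frequency is \emph{axial} if it has exactly one nonzero entry. Constants in $\lesssim$ and $\asymp$ may depend on the fixed parameters of a model, but never on $n$, $\kappa$ or $(P,T_0)$.

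\section{Problem setting}
Fix $\vartheta_i\in(0,1]$ with $\sum_i\vartheta_i<\infty$. The measures $P$ and $Q$ are supported in the Hilbert cube $\Omega=\prod_i[0,\vartheta_i]\subset\ell^2$, whose uniform product measure is denoted by $\mathsf U$. The maps have the form $T_0=\nabla\varphi_0$, where the \emph{Brenier potential} $\varphi_0=\|\cdot\|^2/2-\phi_0$ is convex and differentiable. Such a map is optimal from any $P$ to $(T_0)_\#P$. Smoothness is imposed on the \emph{Kantorovich potential} $\phi_0$. Additive constants in potentials play no role, and we discard them.

\section{Function spaces for maps and potentials}

\subsection{Smoothness maps}
For a nondecreasing positive sequence $a$, \emph{mixed} and \emph{anisotropic} smoothness are given by
\[
\gamma(s)=\sum_ia_is_i\qquad\text{and}\qquad\gamma(s)=\max_ia_is_i .
\]
The index $\alpha=\sup_{s\ne0}|s|/\gamma(s)$ equals $1/a_1$ in the first case and $\sum_i1/a_i$ in the second. The following holds throughout.

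\begin{assumption}\label{as}
We have $\alpha<2$ and $a_i/\log i\to\infty$.
\end{assumption}

In the anisotropic case, $\alpha<\infty$ already forces $a_i/i\to\infty$. We set
\begin{equation}\label{eq:theta}
b=2+\frac1\alpha,\qquad G(s)=\gamma(s)+\rho(s),\qquad
\theta=\sup_{s\ne0}\frac{|s|-2\rho(s)}{G(s)}\in(0,2).
\end{equation}
Each model uses a trigonometric system $(\psi_l)$ and weights $(w_l)$. These define a Hilbert space $\mH$ of functions $u=\sum_{l\ne0}u_l\psi_l$ on $\ell^2$, with $\|u\|_\mH^2=\sum_lw_lu_l^2$. Fix $R>0$ and $\eta\in(0,1)$.

\subsection{The Poincar\'e model}
For $l\in\Z_0^\infty$, let $\psi_l$ be the product of the factors $\sqrt2\cos(2\pi l_ix_i)$ for $l_i<0$ and $\sqrt2\sin(2\pi l_ix_i)$ for $l_i>0$. Let $w_l=4^{(1+2\alpha)\gamma(s(l))}$. Then $\mH$ is the space $H^{\gamma+2}$ of \cite{PIa}.

\begin{definition}
For $\kappa\in[1,\infty]$, the model $\mG_\kappa$ consists of the pairs $(P,\nabla\varphi)$ such that $\varphi=\|\cdot\|^2/2-\phi$ is $\eta$-strongly convex on $\ell^2$, $\|\phi\|_\mH\le R$, and
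\[
\Var_P(f)\le\kappa\|\nabla f\|_{L^2(P)}^2
\]
for all bounded $C^1$ functions $f$ with bounded gradient. The last condition is void if $\kappa=\infty$.
\end{definition}

\begin{remark}
The class of \cite{PIa} has $R=1$, and we read its convexity condition globally, as the proofs there do. It also bounds the $\bar H^\gamma$ norm of the map by one. The identity has infinite norm, so this must be read as a bound on the displacement, namely $4\pi^2\sum_l4^{\gamma(s(l))}\|l\|^2\phi_l^2\le1$. This holds whenever $\|\phi\|_\mH\le1/(2\pi)$. The class therefore lies between ours for $R=1/(2\pi)$ and for $R=1$, and our rates apply to it.
\end{remark}

\subsection{The marginal density model}
For $l\in\N_0^\infty$, let $\psi_l(x)=\prod_{i:l_i>0}\sqrt2\cos(\pi l_ix_i/\vartheta_i)$. The gradients $\nabla\psi_l$ are orthogonal in $L^2(\mathsf U)$, with squared norms $\mu_l=\sum_i(\pi l_i/\vartheta_i)^2$. With $\rho_\vartheta(s)=\max_{i:s_i>0}(s_i-\log_2\vartheta_i)$, put
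\[
w_l=\begin{cases}2^{a_i}(l_i/\vartheta_i)^4&\text{if $l$ is axial with $l_i>0$},\\
4^{\gamma(s(l))+2\rho_\vartheta(s(l))}&\text{otherwise.}\end{cases}
\]
Fix $\beta>1$, $L_0,\Xi>0$, an integer $j_0\ge2$, and $0<\lc<1<\uc$. The next definition restates \cite[(4.1), (4.4) and Proposition 4.1]{PIb}.

\begin{definition}
The model $\Gd$ consists of the pairs $(P,\nabla\varphi)$ with the following properties.
\begin{enumerate}
\item On $\Omega$ we have $\eta I\preceq\nabla^2\varphi\preceq\beta I$ and $\varphi(x)=\frac12\|x\|^2+\sum_i\vartheta_i^2\int_0^{x_i/\vartheta_i}\omega_i-\xi(x)$.
\item The function $\xi$ has no axial frequencies, and $\|\xi\|_\mH\le R$.
\item Each $\omega_i$ vanishes at $0$ and $1$, with $\|\omega_i\|_{C^{j_0}[0,1]}\le L_0$ and $\|\omega_i'\|_\infty\le\Xi2^{-a_i}$.
\item For every $d$, the density of the first $d$ coordinates relative to the uniform law lies in $[\lc^d,\uc^d]$ under $P$, and is at most $\uc^d$ under $Q$.
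\end{enumerate}
\end{definition}

We extend $\varphi-\|\cdot\|^2/2$ to $\ell^2$ by its cosine series. In either model, $\Phi$ denotes the set of all Brenier potentials that meet the stated smoothness and convexity conditions.

\section{Fundamental limits: Lower bounds}

\subsection{Statement}
Put $K=\min\{\kappa,\sqrt n\}$ and $N=n/K^2\ge1$. For mixed smoothness, let $m=\#\{i:a_i=a_1\}$, $\nu=\#\{i:\theta a_i=1\}$, and
\[
r_{n,\kappa}=\frac1K\left(\frac{\log^{m-1}(eN)}N\right)^{2b/(2b+1)},\qquad
r_n=\left(\frac{\log^\nu(en)}n\right)^{2/(2+\theta)} .
\]

\begin{theorem}\label{thm:low}
Under mixed smoothness, $\Rn(\mG_\kappa)\gtrsim r_{n,\kappa}$ and $\Rn(\Gd)\gtrsim r_n$. Under anisotropic smoothness, for each fixed $\varepsilon>0$,
\[
\Rn(\mG_\kappa)\gtrsim K^{-1}N^{-2b/(2b+1)-\varepsilon},\qquad \Rn(\Gd)\gtrsim n^{-2/(2+\theta)-\varepsilon}.
\]
These bounds hold even if $P$ is known and $P\ll\mathsf U$.
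\end{theorem}

The last of the four bounds is essentially \cite[Theorem 5.1]{PIb}. Sources $P\ll\mathsf U$ vanish on Gaussian null sets \cite{Cs}, so they have the regularity required in \cite{PIa}. For slowly growing weights there is a larger lower bound.

\begin{proposition}\label{prop:slow}
Under mixed smoothness with $a_i+\log(1/\vartheta_i)=o(i)$, we have $\Rn(\Gd)\ge n^{-1/2-o(1)}$.
\end{proposition}

\subsection{Proof outline}\leavevmode

\textbf{Construction.}
For $\mG_\kappa$, the source is a thin neighbourhood of a star with $M$ legs. Each hypothesis pushes mass up or down every leg by a distance of order $h$. We average the law along a leg over the iterates of this motion. The Poincar\'e constant is then at most $K$, and the squared distance between hypotheses is at least of order $h^2/K$. The divergence per observation is only $O(h^2/K^2)$. For $\Gd$, we perturb all the least favourable scales at once, and there are about $\log^\nu n$ of them.

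\textbf{Technical challenge.}
The potential must be flat to second order across each leg, since otherwise the deformation of the cross-section reveals the hypothesis. Disjoint bumps achieve this but miss the factor $\log^{m-1}$. We recover it by interpolation at random nodes. Appendices \ref{app:lowP} and \ref{app:lowD} contain the proofs.

\section{Attainability: Upper bounds}

\subsection{Construction of the estimator}
With $\varphi^*(y)=\sup_{x\in\ell^2}\{\langle x,y\rangle-\varphi(x)\}$, the empirical semi-dual objective of \cite{HR} is
\[
S_n(\varphi)=\frac1n\sum_{i=1}^n\varphi(X_i)+\frac1n\sum_{i=1}^n\varphi^*(Y_i).
\]
It is continuous on $\Phi$ for the metric of $\mH$, by Lemma \ref{lem:basic} below. Fix a dense sequence in $\Phi$, and let $\hat\varphi$ be its first member with $S_n(\hat\varphi)\le\inf_\Phi S_n+1/n$. The estimator is $\hat T=\nabla\hat\varphi$. It uses no truncation level and no knowledge of $\kappa$, $\lc$ or $\uc$.

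\subsection{Statement}
\begin{theorem}\label{thm:up}
In both models, the risk $\E\|\hat T-T_0\|_{L^2(P)}^2$ is uniformly $O(n^{-1/2})$. Moreover, for each fixed $\varepsilon>0$, the following bounds hold uniformly.
\begin{enumerate}
\item On $\mG_\kappa$, the risk is $O(r_{n,\kappa})$ under mixed smoothness and $O(K^{-1}N^{-2b/(2b+1)+\varepsilon})$ under anisotropic smoothness.
\item On $\Gd$, if $a_i/i\to\infty$, the risk is $O(r_n)$ under mixed smoothness and $O(n^{-2/(2+\theta)+\varepsilon})$ under anisotropic smoothness.
\end{enumerate}
\end{theorem}

Part (1) does not use the assumption that the measures are supported in $\Omega$.

\subsection{Proof outline}
Define operators on $\mH$ by $\langle u,\Sigma u\rangle_\mH=\Var_P(u)$ and $\langle u,Du\rangle_\mH=\|\nabla u\|_{L^2(P)}^2$, and put
\[
\mathcal N_P(\lambda)=\tr\bigl(\Sigma(D+\lambda)^{-1}\bigr).
\]

\textbf{Step I.}
We apply the quadratic growth of the semi-dual \cite{HR,MVBVR,BM} at the preimages of the $Y_i$. This removes the conjugates and leaves a linear empirical process. The result, proved in Appendix \ref{app:upP}, is the following.

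\begin{proposition}\label{prop:trace}
For every source $P$, every $\varphi_0\in\Phi$ and every $\lambda>0$,
\[
\E\|\hat T-T_0\|_{L^2(P)}^2\lesssim\lambda+\frac{\mathcal N_P(\lambda)+\log(en)}n .
\]
\end{proposition}

\textbf{Step II.}
We bound the trace. On $\mG_\kappa$ this follows from $\Sigma\preceq\kappa D$. On $\Gd$, truncating to $d$ coordinates and comparing $P$ with $\mathsf U$ costs a factor exponential in $d$, where $d$ must grow with $n$. Lemma \ref{lem:period} avoids this loss by charging each frequency only for its own last coordinate.

\subsection{Discussion of the rates}
Theorems \ref{thm:low} and \ref{thm:up} and Proposition \ref{prop:slow} combine to give our main result.

\begin{corollary}\label{cor:main}
Under Assumption \ref{as} and mixed smoothness:
\begin{enumerate}
\item $\Rn(\mG_\kappa)\asymp r_{n,\kappa}$, uniformly in $n\ge1$ and $\kappa\in[1,\infty]$;
\item $\Rn(\Gd)\asymp r_n$ if $a_i/i\to\infty$;
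\item $\Rn(\Gd)=n^{-1/2+o(1)}$ if $a_i+\log(1/\vartheta_i)=o(i)$.
\end{enumerate}
Under anisotropic smoothness, $\Rn(\mG_\kappa)=K^{-1}N^{-2b/(2b+1)+o(1)}$ as $N\to\infty$, and $\Rn(\Gd)=n^{-2/(2+\theta)+o(1)}$.
\end{corollary}

Apart from the logarithm, the risk in (1) grows like $\kappa^{(2b-1)/(2b+1)}$ until $\kappa\asymp\sqrt n$. Beyond that point the Poincar\'e inequality does not improve the rate.

\begin{remark}\label{rem:old}
For fixed $\kappa<\infty$, Theorem \ref{thm:up} rules out a lower bound of order $n^{-2/(2+\alpha)}$ on $\mG_\kappa$. The hypotheses used for that bound in \cite{PIa} have displacements bounded in $\bar H^\gamma$. Their potentials are not bounded in $H^{\gamma+2}$, as the class requires. The revised version \cite{PIb} has replaced this claim.
\end{remark}

\section{Conclusion}
Under mixed smoothness, the semi-dual estimator is minimax up to constants for every Poincar\'e constant. The same holds under marginal density bounds when the weights are superlinear. We have not determined the subpolynomial factors under anisotropic smoothness, or the rate on $\Gd$ when $a_i\asymp i$.

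\appendix

\section{Properties of the function spaces}

\begin{lemma}\label{lem:basic}
The sum $Z(t)=\sum_s2^{-t\gamma(s)}$ is finite for all $t>0$. In both models there are $B,c>0$ such that
\begin{equation}\label{eq:tail}
\sum_{l:\,d(l)>d}\frac{\psi_l(x)^2+\|\nabla\psi_l(x)\|^2}{w_l}\le B^22^{-ca_{d+1}}\qquad(x\in\ell^2,\ d\ge0).
\end{equation}
The elements of $\mH$ are $C^1$. In the Poincar\'e model they are $C^2$, with $\|\nabla^2u(x)\|_{\rm op}\le B\|u\|_\mH$. In both models $\Phi-\|\cdot\|^2/2$ is bounded in $\mH$, and for some constant $\beta$,
\begin{equation}\label{eq:smooth}
0\le\varphi(x+h)-\varphi(x)-\langle\nabla\varphi(x),h\rangle\le\tfrac\beta2\|h\|^2\qquad(\varphi\in\Phi,\ x,h\in\ell^2).
\end{equation}
\end{lemma}

\begin{proof}
In the mixed case, $Z(t)=\prod_i(1-2^{-ta_i})^{-1}<\infty$. In the anisotropic case, $\log\#\{s:\gamma(s)\le J\}\le\sum_i\log(1+J/a_i)=o(J)$ by dominated convergence, which also gives $Z(t)<\infty$.

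In the Poincar\'e model, $\sum_{s(l)=s}\psi_l^2=2^{|s|}$. If $s_i>0$, differentiation in $x_i$ permutes these functions up to factors of modulus at most $2\pi2^{s_i}$. Also $\sum_{i:s_i>0}4^{s_i}\le4^{|s|}$. So the squared derivatives of order at most two, summed over scale $s$ and divided by $w_l$, contribute
\[
O\bigl(2^{5|s|}4^{-(1+2\alpha)\gamma(s)}\bigr)=O\bigl(2^{-(2-\alpha)\gamma(s)}\bigr).
\]
In the density model, a scale with $j$ nonzero entries has $2^{|s|-j}$ frequencies. Each satisfies $\psi_l^2\le2^j$ and $\|\nabla\psi_l\|^2\le2^j\mu_l\le2^j\pi^2j4^{\rho_\vartheta(s)}$. A non-axial scale thus contributes $O(\gamma(s)2^{-(2-\alpha)\gamma(s)})$ to \eqref{eq:tail}, and the $i$th axis contributes $O(2^{-a_i})$. Since $d(l)>d$ implies $\gamma(s(l))\ge a_{d+1}$, we obtain \eqref{eq:tail}. These series converge uniformly, so Cauchy--Schwarz gives the differentiability claims. It also gives \eqref{eq:smooth} in the Poincar\'e model, with $\beta=1+BR$.

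In the density model, the $i$th coordinatewise term has zero derivative at both endpoints. By Parseval's identity, its cosine coefficients $c_j$ satisfy $\sum_j(\pi j/\vartheta_i)^4c_j^2\le\Xi^24^{-a_i}$. Hence $\|\phi\|_\mH^2\le R^2+\Xi^2\sum_i2^{-a_i}$. The extension of $\phi$ is $C^1$, and is even and periodic in each coordinate. If $h$ is finitely supported, the segment $[x,x+h]$ splits into finitely many pieces, each lying in a reflected copy of $\Omega$. The Hessian bounds hold on each piece. This gives \eqref{eq:smooth} for such $h$, and then for all $h$ by continuity.
\end{proof}

We also need a description of $\theta$ under mixed smoothness. The equation $\sum_i(1-ta_i)_+=2+t$ has a unique positive root $t$. For this root,
\begin{equation}\label{eq:Delta}
\Delta(s):=tG(s)-|s|+2\rho(s)=\sum_{ta_i<1}(1-ta_i)(\rho(s)-s_i)+\sum_{ta_i>1}(ta_i-1)s_i .
\end{equation}
The right side is nonnegative, and it vanishes at the indicator of $\{i:ta_i<1\}$. Hence $t=\theta$. We write $k_0=\#\{i:\theta a_i<1\}$.

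\section{Proof of the lower bound for the Poincar\'e model}\label{app:lowP}

\subsection{Nearly invariant measures}
Let $F$ be a diffeomorphism of a compact interval with uniform law $\mathsf L$, and let $0<\delta\le1$. Define the probability measure
\begin{equation}\label{eq:avg}
\mathsf V=\tanh(\delta/2)\sum_{j\in\Z}e^{-\delta|j|}(F^j)_\#\mathsf L .
\end{equation}
Shifting $j$ gives $e^{-\delta}\mathsf V\le F_\#\mathsf V\le e^\delta\mathsf V$. So both Kullback--Leibler divergences between $\mathsf V$ and $F_\#\mathsf V$ are at most $\delta(e^\delta-1)\le2\delta^2$.

If $|\log F'|\le K\delta$, then $(F^j)_\#\mathsf L\ge e^{-K\delta|j|}\mathsf L$. Since $\tanh(x)/x$ decreases, it follows that
\begin{equation}\label{eq:floor}
\mathsf V\ge\frac{\tanh(\delta/2)}{\tanh((K+1)\delta/2)}\,\mathsf L\ge\frac{\mathsf L}{2K}.
\end{equation}

\subsection{Reduction to interpolation}
Fix $d\ge1$; constants in this appendix may depend on it. Put $r=\min\{\vartheta_1,\dots,\vartheta_{d+1},(4d+4)^{-1/2}\}$ and $\mathcal C=(0,r/2)^d$. For a function $f$ that is $1$-periodic in each variable, let $\|f\|_*^2=\sum_lw_lf_l^2$, where the constant term is included with $w_0=1$.

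For $M\ge64$ and $H\ge1$, an \emph{$(M,H)$-family} consists of points $z_1,\dots,z_M\in\mathcal C$, a set $\mathcal T\subset\{\pm1\}^M$ with $|\mathcal T|\ge2^{M-1}$, and smooth periodic functions $f_\tau$ on $\R^d$, for $\tau\in\mathcal T$, such that
\[
f_\tau(z_j)=\tau_j,\qquad\nabla f_\tau(z_j)=0,\qquad\nabla^2f_\tau(z_j)=0,\qquad\|f_\tau\|_*\le H .
\]

\begin{lemma}\label{lem:star}
If an $(M,H)$-family exists, then $\Rn(\mG_\kappa)\gtrsim K^{-1}\min\{H^{-2},M/N\}$.
\end{lemma}

\begin{proof}
\emph{The maps.} Fix a smooth $1$-periodic function $\chi$ that equals $0$ on $[0,r/2]$ and $1$ on $[3r/4,r]$. With a small constant $c_0$, put $h=c_0\min\{H^{-1},\sqrt{M/N}\}$ and
\[
\varphi_\tau(x)=\tfrac12\|x\|^2+hf_\tau(x_1,\dots,x_d)\chi(x_{d+1}),\qquad T_\tau=\nabla\varphi_\tau .
\]
Since $\gamma$ is subadditive, the perturbation has $\mH$-norm $O(hH)=O(c_0)$. By Lemma \ref{lem:basic}, $\varphi_\tau\in\Phi$ for small $c_0$.

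\emph{The source.} The maps $t_\pm(v)=v\pm h\chi'(v)$ are diffeomorphisms of $[0,r]$, and $F=t_-^{-1}\circ t_+$ satisfies $|\log F'|\le C_1h$ for a constant $C_1$. Define $\mathsf V$ by \eqref{eq:avg} with $\delta=C_1h/K$. Then \eqref{eq:floor} holds. The divergences between $(t_+)_\#\mathsf V$ and $(t_-)_\#\mathsf V$ are at most $2\delta^2$.

Let $I$ be uniform on $\{1,\dots,M\}$, let $V\sim\mathsf V$, and let $W$ be uniform on $[0,1]^d$. For $i>d+1$, let $U_i$ be uniform on $[0,\vartheta_i]$. Take all these variables independent. With $\Gamma_j(v)=\min\{1,2v/r\}z_j$, let $P$ be the law of
\[
X=(\Gamma_I(V)+\epsilon W,\ V,\ U_{d+2},U_{d+3},\dots).
\]
The number $\epsilon\in(0,r/2)$ is chosen last and may depend on $n$ and on the family. We have $P\ll\mathsf U$.

The curves $v\mapsto(\Gamma_j(v),v)$ start at the origin and have squared speed at most $d+1$. For a $C^1$ function $g$, Cauchy--Schwarz and \eqref{eq:floor} give
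\[
|g(\Gamma_j(v),v)-g(0)|^2\le(d+1)r^2\!\int\|\nabla g(\Gamma_j(t),t)\|^2d\mathsf L(t)\le\frac K2\int\|\nabla g(\Gamma_j(t),t)\|^2d\mathsf V(t).
\]
Averaging over $j$ and $v$ shows that $(\Gamma_I(V),V)$ has Poincar\'e constant at most $K/2$. The vector $X$ is the sum of this vector and an independent one, whose coordinates are independent and uniform on intervals of length at most one. By tensorization the latter has constant at most $\pi^{-2}$. So $P$ has constant at most $K/2+\pi^{-2}\le\kappa$.

\emph{The targets.} Define
\[
\Theta^\epsilon_{\tau,j}(w,v)=\bigl(w+h\chi(v)\epsilon^{-1}\nabla f_\tau(z_j+\epsilon w),\ v+h\chi'(v)f_\tau(z_j+\epsilon w)\bigr),
\]
and let $(W',V')=\Theta^\epsilon_{\tau,I}(W,V)$. If $V\le r/2$, then $(W',V')=(W,V)$. If $V\in[r/2,r]$ and $\epsilon$ is small, then $V'\in[r/2,r]$, because the second component is increasing in $v$ and fixes both endpoints. In both cases,
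\begin{equation}\label{eq:push}
T_\tau(X)=(\Gamma_I(V')+\epsilon W',\ V',\ U_{d+2},\dots).
\end{equation}
This point lies in $\Omega$ for small $\epsilon$, since $\mathcal C$ is open. Thus $(P,T_\tau)\in\mG_\kappa$.

The first two derivatives of $f_\tau$ vanish at $z_j$. Hence, as $\epsilon\to0$, the map $\Theta^\epsilon_{\tau,j}$ converges in $C^1$ on compact sets to the diffeomorphism $(w,v)\mapsto(w,t_{\tau_j}(v))$. Such convergence implies total variation convergence of the images of any compactly supported density. Indeed, this follows from the change of variables formula for continuous densities, and by $L^1$ approximation in general. So the law of $(I,W',V')$ converges in total variation to the law $\Pi_\tau$ of $(I,W,t_{\tau_I}(V))$. Any two of the laws $\Pi_\tau$ have divergence at most $2\delta^2$.

\emph{Testing.} By Hoeffding's inequality, a Hamming ball of radius $M/4$ has at most $2^Me^{-M/8}$ points. Greedy selection gives $\mathcal T'\subset\mathcal T$ with pairwise distances above $M/4$ and $\log|\mathcal T'|\ge M/8-\log2\ge7M/64$. For small $c_0$, we have $2n\delta^2=2C_1^2h^2N\le M/64$. By Fano's inequality, every test among the laws $\Pi_\tau^{\otimes n}$, $\tau\in\mathcal T'$, has average error at least
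\[
1-\frac{M/64+\log 2}{7M/64}\ge\frac57 .
\]
The function of $(I,W',V',U_{d+2},\dots)$ in \eqref{eq:push} does not depend on $\tau$, and neither does $P$. So, for small $\epsilon$, every test based on the two samples has average error at least $1/2$.

Finally, consider coordinate $d+1$. For distinct $\tau,\tau'\in\mathcal T'$ and small $\epsilon$, \eqref{eq:floor} gives
\[
\|T_\tau-T_{\tau'}\|_{L^2(P)}^2\ge h^2\int\chi'^2d\mathsf V\cdot\E\bigl[(f_\tau-f_{\tau'})^2(z_I+\epsilon W)\bigr]\gtrsim\frac{h^2}K .
\]
Applying the testing bound to the hypothesis nearest to an estimator proves the lemma.
\end{proof}

\subsection{Construction of the families}
\begin{lemma}\label{lem:family}
For all sufficiently large $J$ there is an $(M,H)$-family with $H\asymp2^{bJ}$ and:
\begin{enumerate}
\item $M\asymp2^{J\alpha_d/\alpha}$, where $\alpha_d=\sum_{i\le d}1/a_i$, in the anisotropic case with any fixed $d$;
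\item $M\asymp2^JJ^{m-1}$, in the mixed case with $d=m$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\zeta$ be smooth, supported in $(-1,1)$, and equal to one near zero. Functions built from $\zeta$ are extended periodically, and $\|\cdot\|_2$ is the norm of $L^2([0,1]^d)$. For $p\ge1$ and $t>0$, H\"older's inequality gives
\begin{equation}\label{eq:interp}
\|f\|_2\le y,\quad\|\partial_i^{\lceil t\rceil}f\|_2\le yp^{\lceil t\rceil}\quad\Longrightarrow\quad\sum_l(1+|l_i|)^{2t}f_l^2\lesssim y^2p^{2t}.
\end{equation}

\emph{Anisotropic smoothness, or $m=1$.} Let $p_i=2^{J/(\alpha a_i)}$, and let the $z_j$ form a grid in $\mathcal C$ with spacing $3/p_i$ in coordinate $i$. Then $M\asymp\prod_ip_i$. Set $f_\tau(x)=\sum_j\tau_j\prod_i\zeta(p_i(x_i-z_{j,i}))$. The bumps have disjoint supports, and $w_l\lesssim\sum_{i\le d}(1+|l_i|)^{2b\alpha a_i}$. So \eqref{eq:interp} gives $\|f_\tau\|_*\lesssim2^{bJ}$.

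\emph{Mixed smoothness with $m\ge2$: the nodes.} Now $w_l\asymp\prod_{i\le m}(1+|l_i|)^{2b}$. Put $L=2^J$ and
\[
\Lambda=\Bigl\{l\in\Z^m:L\le\prod_i|l_i|\le2L,\ \min_i|l_i|\ge L^{1/(2m)}\Bigr\},\qquad p=|\Lambda| .
\]
Summing first over $l_m$ gives $p\asymp LJ^{m-1}$. For the lower bound here, restrict the other entries to $[L^{1/(2m)},L^{1/m}]$.

Let $\mathcal V\subset L^2([0,1]^m)$ be the $p$-dimensional space of real trigonometric polynomials with spectrum in $\Lambda$. Let $E_z,E_z'\in\mathcal V$ represent the functionals $f\mapsto f(z)$ and $f\mapsto\partial_1\cdots\partial_mf(z)/((2\pi)^mL)$. Then $\|E_z\|_2^2=p\le\|E_z'\|_2^2$, and $E_z\perp E_z'$ by the symmetry $l_1\mapsto-l_1$. For $z$ uniform on $\mathcal C$ and $f\in\mathcal V$,
\begin{equation}\label{eq:iso}
\E\bigl[\langle f,E_z\rangle^2+\langle f,E_z'\rangle^2\bigr]\le5(2/r)^m\|f\|_2^2 .
\end{equation}
Draw $\lfloor c_1p\rfloor$ such points independently, where $c_1\le1/4$ is a small constant. Let $\Pi_j$ be the projection onto the span of all $E_{z_k},E'_{z_k}$ with $k\ne j$. Call $j$ \emph{good} if
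\[
\|\Pi_jE_{z_j}\|_2^2+\|\Pi_jE'_{z_j}\|_2^2\le p/2\qquad\text{and}\qquad|z_{j,i}-z_{k,i}|>2/p\quad(k\ne j,\ i\le m).
\]
The projection $\Pi_j$ is independent of $z_j$ and has rank at most $2c_1p$. By \eqref{eq:iso}, Markov's inequality and a union bound, $j$ fails to be good with probability $O(c_1)$. For small $c_1$, at least half of the indices are therefore good with probability at least $3/4$.

We also use the matrix Chernoff bound \cite[Theorem 5.1.1]{Tr}. For independent positive semidefinite $p\times p$ matrices $A_j$ of norm at most $y$, it states that $\E\|\sum_jA_j\|\le(e-1)\|\sum_j\E A_j\|+y\log p$. Apply it to $A_j=E_{z_j}\otimes E_{z_j}$. With probability at least $3/4$, we get
\begin{equation}\label{eq:bessel}
\sum_jf(z_j)^2\lesssim p\log p\,\|f\|_2^2\qquad(f\in\mathcal V).
\end{equation}
Fix a realization with both properties, and keep only the $M\asymp p$ good nodes.

\emph{Interpolation.} For a good $j$ and any real $t$,
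\[
\|(I-\Pi_j)(E_{z_j}-tE'_{z_j})\|_2^2\ge(1+t^2)p-(1+t^2)p/2\ge p/2 .
\]
So $E_{z_j}$ has squared distance at least $p/2$ from the span of $E'_{z_j}$ and the range of $\Pi_j$. Rescaling its component orthogonal to this span gives $g_j\in\mathcal V$ with
\[
\|g_j\|_2^2\le2/p,\qquad g_j(z_k)=\mathbf 1\{j=k\},\qquad\partial_1\cdots\partial_mg_j(z_k)=0\quad\text{for all }k.
\]
For uniform random signs, $g_\tau=\sum_j\tau_jg_j$ has $\E\|g_\tau\|_2^2\le2M/p\le1/2$. Hence $\mathcal T=\{\tau:\|g_\tau\|_2\le1\}$ has at least $2^{M-1}$ elements. For these, $\|g_\tau\|_*\lesssim L^b$.

\emph{Flattening.} Let $\mathbf q$ be a multi-index of order one or two, and let $q$ be its largest entry. If $\mathbf q$ involves all $m$ coordinates, then $m=2$ and $\mathbf q=(1,1)$, so $\partial^{\mathbf q}g_\tau$ already vanishes at the nodes. Otherwise $|l^{\mathbf q}|\le(2L^{1-1/(2m)})^q$ on $\Lambda$. In both cases, \eqref{eq:bessel} gives
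\[
p^{-1}\sum_j|\partial^{\mathbf q}g_\tau(z_j)|^2\lesssim L^{2q-q/m}\log p .
\]
With $y=x-z_j$, define
\[
\Psi_{j,\mathbf q}(x)=\begin{cases}\zeta(py_i)\,y_i^q/q!&\text{if }\partial^{\mathbf q}=\partial_i^q,\\
\zeta(py_i)\,y_i\sin(2\pi y_{i'})/(2\pi)&\text{if }\partial^{\mathbf q}=\partial_i\partial_{i'},\ i<i'.\end{cases}
\]
This function vanishes near every other node, and its second-order Taylor polynomial at $z_j$ is $y^{\mathbf q}/\mathbf q!$. Therefore
\[
f_\tau=g_\tau-\sum_{\mathbf q}\sum_j\partial^{\mathbf q}g_\tau(z_j)\Psi_{j,\mathbf q}
\]
has the required values and derivatives at the nodes. For fixed $\mathbf q$, the functions $\Psi_{j,\mathbf q}$ are supported in disjoint slabs of width $2/p$. Their frequencies in the coordinates other than $i$ are bounded by one. By \eqref{eq:interp}, the inner sum has $\|\cdot\|_*$-norm
\[
O\bigl(p^{b-q}L^{q-q/(2m)}\sqrt{\log p}\bigr)=o(L^b).\qedhere
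\]
\end{proof}

We can now prove the claims of Theorem \ref{thm:low} on $\mG_\kappa$. In the mixed case, let $J_N\ge0$ solve
\begin{equation}\label{eq:JN}
2^{(2b+1)J_N}(J_N+1)^{m-1}=N,\qquad\text{so that}\qquad K^{-1}4^{-bJ_N}\asymp r_{n,\kappa}.
\end{equation}
Lemmas \ref{lem:star} and \ref{lem:family}, with $J$ equal to $J_N$ plus a large constant, give the bound. In the anisotropic case, the same balancing gives $K^{-1}N^{-2b/(2b+\alpha_d/\alpha)}$. Since $\alpha_d\uparrow\alpha$, it remains to take $d$ large. \qed

\section{Proofs of the lower bounds for the density model}\label{app:lowD}

\begin{proof}[Proof of Theorem \ref{thm:low} for $\Gd$]
The minimax risk is nonincreasing in $n$, so we may assume that $n$ is large. We first choose $J$ and a set $\mathcal S$ of scales, supported in a fixed number $d$ of coordinates, such that
\begin{equation}\label{eq:scales}
|s|>2\rho(s)\ \text{ and }\ |G(s)-J|\lesssim1\quad(s\in\mathcal S),\qquad\sum_{s\in\mathcal S}2^{|s|-2\rho(s)}\asymp n4^{-J}.
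\end{equation}

In the mixed case, let $2^{(2+\theta)J}(J+1)^\nu=n$, $d=k_0+\nu$ and $A=1+\sum_{i\le k_0}a_i$. Let $\mathcal S$ consist of the $s\in\N_0^d$ with $s_1=\dots=s_{k_0}=\rho(s)$ and $J-A<G(s)\le J$. Each choice of the last $\nu$ entries gives at most one such $s$. It gives exactly one if these entries are at most $cJ$, for a small constant $c$. So $|\mathcal S|\asymp J^\nu$. By \eqref{eq:Delta}, $\Delta=0$ on $\mathcal S$, and \eqref{eq:scales} follows.

In the anisotropic case, fix $s^0$ whose ratio $\theta'$ in \eqref{eq:theta} is positive and close to $\theta$. Take $2^{(2+\theta')J}=n$ and $\mathcal S=\{\lceil J/G(s^0)\rceil s^0\}$. In both cases it suffices to prove $\Rn(\Gd)\gtrsim4^{-J}$.

Let $P=\mathsf U$ and $\Lambda=\{l:s(l)\in\mathcal S\}$. On $\Lambda$ we have $\mu_l\asymp4^{\rho(s(l))}$ and $w_l\asymp4^J\mu_l$, and so $\sum_\Lambda\mu_l^{-1}\asymp n4^{-J}$. For $\tau\in[-1,1]^\Lambda$, put
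\[
u_\tau=\frac{c_0}{\sqrt n}\sum_{l\in\Lambda}\frac{\tau_l\psi_l}{\mu_l},\qquad T_\tau=\mathrm{Id}+\nabla u_\tau .
\]
Then $\|u_\tau\|_\mH\lesssim c_0$, and $u_\tau$ has no axial frequencies. Since $\sum_\Lambda\mu_l^2/w_l\lesssim Z(2-\alpha)$, Cauchy--Schwarz gives $\sup_x\|\nabla^2u_\tau(x)\|\lesssim c_0$. Moreover, $\gamma(s)\ge|s|/2>\rho(s)$ on $\mathcal S$. Hence $\mu_l^3\lesssim w_l$ on $\Lambda$, and $\|\nabla^3u_\tau\|_{L^2(\mathsf U)}\lesssim c_0$.

For small $c_0$, the map $T_\tau$ is a diffeomorphism in the first $d$ coordinates. Its $i$th component increases in $x_i$ and fixes the values $0$ and $\vartheta_i$, so it maps $\Omega$ onto $\Omega$. The density $q_\tau$ of $(T_\tau)_\#\mathsf U$ satisfies $q_\tau(T_\tau x)=1/\det A_\tau(x)$, where $A_\tau=I+\nabla^2u_\tau$. So $(\mathsf U,T_\tau)\in\Gd$ for small $c_0$.

Write $\dot u=c_0\psi_l/(\sqrt n\mu_l)$. Differentiating $q_\tau$ at a fixed argument gives
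\[
(\partial_{\tau_l}\log q_\tau)(T_\tau x)=-\tr(A_\tau^{-1}\nabla^2\dot u)+\langle\nabla\log\det A_\tau,A_\tau^{-1}\nabla\dot u\rangle .
\]
The Fisher information for $\tau_l$ is therefore at most a constant times
\[
\|\nabla^2\dot u\|_{L^2(\mathsf U)}^2+\|\nabla^3u_\tau\|_{L^2(\mathsf U)}^2\|\nabla\dot u\|_\infty^2\lesssim c_0^2/n .
\]
Integrating over $\tau_l\in[-1,1]$ shows that neighbouring vertices of $\{\pm1\}^\Lambda$ have squared Hellinger distance $O(c_0^2/n)$. For small $c_0$, the corresponding laws of the data have total variation distance at most $1/2$. The gradients $\nabla\psi_l$ are orthogonal, so Assouad's lemma \cite[Theorem 2.12]{Ts} gives $\Rn(\Gd)\gtrsim\sum_\Lambda(n\mu_l)^{-1}\asymp4^{-J}$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:slow}]
Let $F_t$ be the flow of $v(x)=x^2(1-x)^2$ on $[0,1]$. Along the flow, $|\frac d{dt}v^{-1/2}|\le1$. Hence $F_t'=(v\circ F_t)/v\le(1+|t|)^2$.

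Put $d=\lceil C\log n\rceil$, $h=c_02^{-a_d}$ and $\delta=n^{-1/2}$, and define $\mathsf V$ by \eqref{eq:avg} with $F=F_h$. The densities of $\mathsf V$ and $F_\#\mathsf V$ lie between constant multiples of $n^{-1/2}$ and $n$. Let $P$ be $\mathsf U$ with its $d$th factor replaced by $\mathsf V$, rescaled to $[0,\vartheta_d]$.

Compare the identity with the map given by $\omega_d=F_h-\mathrm{id}$, with $\xi=0$ and all other $\omega_i=0$. For large $C$ and $n$ and small $c_0$, both pairs belong to $\Gd$. The laws of the data have divergence at most $2n\delta^2=2$. The squared distance between the maps is at least a constant times $\vartheta_d^2h^2n^{-1/2}=n^{-1/2-o(1)}$. The two-point bound \cite[Theorem 2.2]{Ts} completes the proof.
\end{proof}

\section{Proofs of the trace inequality and the Poincar\'e upper bound}\label{app:upP}

We use the following Bernstein inequality \cite[Theorem 7.7.1]{Tr}. Let $Y$ be a sum of independent centred symmetric matrices of norm at most $L$. Suppose that $\E Y^2\preceq V$, and put $v=\|V\|$. Then, for $t\ge\sqrt v+L/3$,
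\begin{equation}\label{eq:bern}
\Pr(\lambda_{\max}(Y)\ge t)\le\frac{4\tr V}v\exp\Bigl(-\frac{t^2/2}{v+Lt/3}\Bigr).
\end{equation}

\begin{proof}[Proof of Proposition \ref{prop:trace}]
Since $\mathcal N_P$ is nonincreasing, we may assume that $\lambda\ge32B^2\log(en)/n$. Write $Y_i=T_0(X_i')$, where the $X_i'$ form a second independent sample from $P$. Let $P_n,P_n'$ be the two empirical measures, and let $u=\hat\varphi-\varphi_0$.

By \eqref{eq:smooth}, $\varphi_0^*(Y_i)=\langle X_i',Y_i\rangle-\varphi_0(X_i')$. Evaluate the supremum defining $\hat\varphi^*(Y_i)$ at $X_i'-\nabla u(X_i')/\beta$. Using \eqref{eq:smooth} again, we get
\[
\hat\varphi^*(Y_i)\ge\langle X_i',Y_i\rangle-\hat\varphi(X_i')+\frac1{2\beta}\|\nabla u(X_i')\|^2 .
\]
Since $S_n(\hat\varphi)\le S_n(\varphi_0)+1/n$, it follows that
\begin{equation}\label{eq:basic}
\frac1{2\beta}\langle u,D_nu\rangle_\mH\le(P_n'-P_n)u+\frac1n .
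\end{equation}
Here $D_n=n^{-1}\sum_iD_{X_i'}$ and $\langle f,D_xf\rangle_\mH=\|\nabla f(x)\|^2$. By \eqref{eq:tail}, the operators $D_x$, $D$ and $\Sigma$ have trace at most $B^2$.

We claim that $D+\lambda\preceq2(D_n+\lambda)$ with probability at least $1-1/n$. Let
\[
A_i=(D+\lambda)^{-1/2}D_{X_i'}(D+\lambda)^{-1/2},\qquad\bar A=\E A_i=D(D+\lambda)^{-1}.
\]
The claimed inequality says that $Y=n^{-1}\sum_i(\bar A-A_i)\preceq\frac12I$. This always holds if $\|\bar A\|\le1/2$. Otherwise, put $L=B^2/(n\lambda)\le1/(32\log(en))$. The summands of $Y$ have norm at most $L$. Also $\E Y^2\preceq L\bar A$ and $\tr\bar A/\|\bar A\|\le2nL$. Apply \eqref{eq:bern} to the compressions of $Y$ to increasing finite-dimensional subspaces that contain a top eigenvector of $D$ and have dense union. In the limit,
\[
\Pr(\lambda_{\max}(Y)>1/2)\le8nLe^{-1/(16L)}\le1/n,
\]
which proves the claim.

Let $g\in\mH$ represent the functional $P_n'-P_n$, and let $W=\|(D+\lambda)^{-1/2}g\|_\mH$. The vector $g$ is centred with covariance $2\Sigma/n$, so $\E W^2=2\mathcal N_P(\lambda)/n$. Put $z^2=\langle u,(D+\lambda)u\rangle_\mH$. On the event of the claim, \eqref{eq:basic} gives
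\[
z^2\le4\beta Wz+4\beta/n+2\lambda\|u\|_\mH^2 .
\]
As $\|u\|_\mH\lesssim1$, we obtain $\|\nabla u\|_{L^2(P)}^2\le z^2\lesssim W^2+1/n+\lambda$. Off this event, the loss is at most $B^2\|u\|_\mH^2\lesssim1$. Taking expectations completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:up}, except part (2)]
We always have $\mathcal N_P(\lambda)\le B^2/\lambda$. Taking $\lambda=n^{-1/2}$ gives the first assertion, and also part (1) for $\kappa\ge\sqrt n$.

Now let $\kappa<\sqrt n$, so that $K=\kappa$, and put $\lambda=t/\kappa$. Since $\Sigma\preceq\kappa D$, we have $\mathcal N_P(\lambda)\le\kappa\tr f(\Sigma)$, where $f(x)=x/(x+t)$. By concavity, $\tr f(\Sigma)\le\sum_lf(\Var_P(\psi_l)/w_l)$. The average of $\psi_l^2$ over each scale is one, and $1+2\alpha=b\alpha$. Hence
\[
\tr f(\Sigma)\le\mathcal M(t):=\sum_s2^{|s|}\min\{1,t^{-1}4^{-b\alpha\gamma(s)}\}.
\]
By Proposition \ref{prop:trace}, the risk is at most a constant times $K^{-1}(t+\mathcal M(t)/N)+\log(en)/n$. The last term is $O(K^{-1}N^{-2b/(2b+1)})$, because $K\ge1$.

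In the mixed case, let $t=4^{-bJ}$ with $J\ge0$. Fix the entries $s_i$ for $i>m$, and put $y=\sum_{i>m}a_is_i/a_1$. The sum over the first $m$ entries is at most $2^{\sum_{i>m}s_i}$ times
\[
\sum_{j\ge0}(j+1)^{m-1}2^j\min\{1,4^{b(J-y-j)}\}\lesssim(J+1)^{m-1}2^{J-y}.
\]
Since $\prod_{i>m}(1-2^{1-a_i/a_1})^{-1}<\infty$, we get $\mathcal M(t)\lesssim(J+1)^{m-1}2^J$. Now take $J=J_N$ from \eqref{eq:JN}.

In the anisotropic case, let $1/(2b)<p\le1$. Using $\min\{1,x\}\le x^p$ and $|s|\le\alpha\gamma(s)$, we get $\mathcal M(t)\le t^{-p}Z(\alpha(2bp-1))$. Take $t=N^{-1/(1+p)}$, with $p$ close to $1/(2b)$.
\end{proof}

\section{Proof of the upper bound for the density model}

Throughout, $a_i/i\to\infty$ and $\lambda=4^{-J}$ with $J\to\infty$. We show that, uniformly in $P$,
\begin{equation}\label{eq:goal}
\mathcal N_P(\lambda)\le\lambda^{-\theta/2-o(1)},\qquad\text{and in the mixed case}\qquad\mathcal N_P(\lambda)\lesssim(J+1)^\nu2^{\theta J}.
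\end{equation}
Theorem \ref{thm:up}(2) then follows from Proposition \ref{prop:trace}. Take $2^{(2+\theta)J}=n$ in the anisotropic case, and $2^{(2+\theta)J}(J+1)^\nu=n$ in the mixed case.

\subsection{A first bound}
Let $\mathcal E(u)=\|\nabla u\|_{L^2(P)}^2+\lambda\|u\|_\mH^2$ and $v_l=\sup\{u_l^2:\mathcal E(u)\le1\}$. Group the frequencies by $d(l)$. The upper density bounds and Cauchy--Schwarz give
\[
\Var_P(u)\le\Bigl(\sum_{d\ge1}\uc^{d/2}\Bigl(\sum_{d(l)=d}u_l^2\Bigr)^{1/2}\Bigr)^2\le\sum_l(2\uc)^{d(l)}u_l^2 .
\]
Summing over an $\mathcal E$-orthonormal basis of $\mH$, we obtain
\begin{equation}\label{eq:trv}
\mathcal N_P(\lambda)\le\sum_l(2\uc)^{d(l)}v_l .
\end{equation}

Let $d$ be the least integer for which the right side of \eqref{eq:tail} is at most $\lambda/2$. Then $d=o(J)$. Split $u$ into the frequencies with $d(l)\le d$ and the rest. The lower density bound and \eqref{eq:tail} give
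\[
\|\nabla u\|_{L^2(P)}^2\ge\tfrac12\lc^d\sum_{d(l)\le d}\mu_lu_l^2-\tfrac\lambda2\|u\|_\mH^2 .
\]
Integrating \eqref{eq:tail} against $\mathsf U$ shows that $\mu_l\le\lambda w_l$ when $d(l)>d$. Hence $v_l\le4\lc^{-d}/(\mu_l+\lambda w_l)$ for all $l$. Since $\mu_l\ge4^{\rho(s(l))}$, this yields, for every $p\in(0,1]$ and uniformly in $l$,
\begin{equation}\label{eq:crude}
v_l\le\lambda^{-p-o(1)}\times\begin{cases}2^{-pa_i}l_i^{-2}&\text{if $l$ is axial with $l_i>0$},\\4^{-\rho(s(l))-pG(s(l))}&\text{otherwise.}\end{cases}
\end{equation}
For every fixed $\varepsilon>0$, we have $(2\uc)^i\lesssim2^{\varepsilon a_i}$. Taking $p$ arbitrarily small shows that the axial terms in \eqref{eq:trv} sum to $\lambda^{-o(1)}$. For $2p>\theta+\varepsilon$, the remaining terms sum to at most $\lambda^{-p-o(1)}Z(2p-\theta-\varepsilon)$. This proves the first part of \eqref{eq:goal}.

\subsection{Removing the truncation loss}
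We now assume mixed smoothness. Put $C_0=4(\uc/\lc)^3$, and fix $d_0$ such that
\begin{equation}\label{eq:d0}
\theta a_i\ge6+2i\log_2C_0\qquad(i>d_0).
\end{equation}
Write $\bar d(k)=\max\{d(k),d_0\}$ and $\rho_0(s)=\max_{i\le d_0}s_i$.

Consider first the non-axial frequencies with $\rho_0(s(l))=0$. By \eqref{eq:d0}, their scales satisfy $2^{|s|}(2\uc)^{d(s)}\le2^{\theta\gamma(s)/2}$. By \eqref{eq:crude} with $p=3\theta/8$, they contribute at most $\lambda^{-3\theta/8-o(1)}Z(\theta/4)$ to \eqref{eq:trv}. This contribution and the axial one are both $O(2^{\theta J})$. It remains to treat the frequencies with $\rho_0(s(l))\ge1$.

We pass to the torus. For $x\sim P$, let $\widetilde P$ be the law of $y_i=\pm x_i/(2\vartheta_i)\in\R/\Z$, with independent fair signs. Its $d$-dimensional marginal densities lie in $[\lc^d,\uc^d]$. For $k\in\Z_0^\infty$, set $\sigma_k=0$ if $k$ is zero or lies on one of the first $d_0$ axes, and $\sigma_k=\lambda4^{G(s(k))}$ otherwise. This weight is nondecreasing in each $|k_i|$. For trigonometric polynomials $z=\sum_k\hat z_ke^{2\pi\mathrm ik\cdot y}$, define
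\[
\widetilde{\mathcal E}(z)=\|z\|_{L^2(\widetilde P)}^2+\sum_k\sigma_k|\hat z_k|^2,\qquad\tilde v_k=\sup\{|\hat z_k|^2:\widetilde{\mathcal E}(z)\le1\}.
\]

A finite cosine sum $u$ is an even function of each $y_i$. Its exponential coefficients satisfy $u_l^2=\sum_{|k|=l}|\hat u_k|^2$, where $|k|$ is taken entrywise. For $i\le d_0$, the function $z=\partial_{y_i}u/(2\pi)$ satisfies $|z|\le\|\nabla u\|$ and $|\hat z_k|=|k_i\hat u_k|$. Also $k_i^2\sigma_k\le\lambda w_{|k|}$ for $k\ne0$; for axial $k$ the left side is zero. Hence $\widetilde{\mathcal E}(z)\le\mathcal E(u)$. Finite sums are dense in $\mH$. Choosing $i\le d_0$ with the largest $l_i$, we conclude that
\begin{equation}\label{eq:vv}
v_l\le4^{1-\rho_0(s(l))}\sum_{|k|=l}\tilde v_k\qquad\text{if }\rho_0(s(l))\ge1 .
\end{equation}

\begin{lemma}\label{lem:period}
For every integer $t\ge0$, with $\mathcal B_t=\{k\in\Z_0^\infty:\rho_0(s(k))\le t\}$,
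\[
\sum_{k\in\mathcal B_t}(2\uc)^{\bar d(k)}\tilde v_k\le\sum_{k\in\mathcal B_t}\frac{C_0^{\bar d(k)}}{1+\sigma_k}.
\]
\end{lemma}

\begin{proof}
Let $q=2^{t+1}-1$. The set $\mathcal B_t$ is a fundamental domain for the translations by $q\Z^{d_0}$ in the first $d_0$ entries. Let $\bar\sigma$ be the periodic weight that agrees with $\sigma$ on $\mathcal B_t$. By monotonicity, $\bar\sigma\le\sigma$.

By monotone convergence, it suffices to restrict all frequencies to $\mathcal I=\Z^{d_0}\times F$, where $F$ is a finite set of tails containing zero. Let $\mathsf M$ be the Gram matrix in $L^2(\widetilde P)$ of the exponentials indexed by $\mathcal I$, and put $A=\mathsf M+\operatorname{diag}(\bar\sigma)$. This operator on $\ell^2(\mathcal I)$ is bounded and has a bounded inverse. The restricted supremum $\tilde v_k$ is at most $(A^{-1})_{kk}$.

For $d\ge d_0$, let $A_d$ and $\mathsf M_d$ be the principal submatrices on $\{\bar d(k)\le d\}$. The density bounds give $\lc^dI\preceq\mathsf M_d\preceq\uc^dI$. Let $Y_d$ be the diagonal block of $A_d^{-1}$ on $\{\bar d(k)=d\}$. Since $A_d\succeq\lc^d\operatorname{diag}(1+\bar\sigma)$,
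\[
Y_d\preceq\lc^{-d}\operatorname{diag}(1+\bar\sigma)^{-1}.
\]
For $d>d_0$, let $O_d$ be the block of $\mathsf M_d$ with rows $\{\bar d(k)<d\}$ and columns $\{\bar d(k)=d\}$. Block inversion gives
\[
A_d^{-1}=\begin{pmatrix}A_{d-1}^{-1}&0\\0&0\end{pmatrix}+E_dY_dE_d^*,\qquad E_d=\begin{pmatrix}-A_{d-1}^{-1}O_d\\I\end{pmatrix},\qquad\|E_d\|^2\le2(\uc/\lc)^{2d}.
\]
With $E_{d_0}=I$, we obtain $A^{-1}=\sum_{d\ge d_0}E_dY_dE_d^*$, where the $d$th term is supported on $\{\bar d(k)\le d\}$.

All these matrices are invariant under translating both indices by the same element of $q\Z^{d_0}$, and so is $Y_d^{1/2}$. Write $\tr_t$ for the sum of the diagonal entries indexed by $\mathcal B_t$. For any invariant matrix $X$, possibly rectangular, we have $\tr_t(XX^*)=\tr_t(X^*X)$. Indeed, both sides sum $|X_{kk'}|^2$ over one representative of each orbit of pairs $(k,k')$. Taking $X=E_dY_d^{1/2}$ gives $\tr_t(E_dY_dE_d^*)\le\|E_d\|^2\tr_tY_d$. Therefore
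\[
\sum_{k\in\mathcal B_t\cap\mathcal I}(2\uc)^{\bar d(k)}(A^{-1})_{kk}\le\sum_{d\ge d_0}(2\uc)^d\cdot2(\uc/\lc)^{2d}\lc^{-d}\sum_{k\in\mathcal B_t,\ \bar d(k)=d}\frac1{1+\sigma_k}.
\]
The factor in front of the inner sum is at most $C_0^d$.
\end{proof}

Multiply the inequality of Lemma \ref{lem:period} by $4^{-t}$ and sum over $t\ge0$. Together with \eqref{eq:vv}, this bounds the remaining part of \eqref{eq:trv} by a constant times
\[
\sum_k\frac{C_0^{\bar d(k)}4^{-\rho_0(s(k))}}{1+\sigma_k}.
\]
The terms with $\sigma_k=0$ sum to $O(1)$. By \eqref{eq:d0} and \eqref{eq:Delta},
\[
C_0^{\bar d(s)}4^{\rho(s)-\rho_0(s)}\le C_0^{d_0}\prod_{i>d_0}2^{(2+i\log_2C_0)s_i}\le C_0^{d_0}2^{\Delta(s)/2}.
\]
Since $|s|-2\rho(s)=\theta G(s)-\Delta(s)$, the other terms sum to at most a constant times
\begin{equation}\label{eq:last}
\sum_s2^{\theta G(s)-\Delta(s)/2}\min\{1,4^{J-G(s)}\}.
\end{equation}

Fix an integer $j\ge0$, and consider the scales with $j\le G(s)<j+1$. Such a scale is determined by the numbers $\rho(s)-s_i$ for $i\le k_0$ and $s_i$ for $i>k_0$. Indeed, once these are fixed, $G$ is affine in $\rho$ with slope greater than one. The $\nu$ entries with $\theta a_i=1$ take at most $(j+1)^\nu$ values together. By \eqref{eq:Delta}, the sum of $2^{-\Delta/2}$ over all the other numbers is bounded by a convergent product of geometric series. Since $0<\theta<2$, the sum \eqref{eq:last} is thus at most a constant times
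\[
\sum_{j\ge0}(j+1)^\nu2^{\theta j}\min\{1,4^{J-j}\}\lesssim(J+1)^\nu2^{\theta J}.
\]
This proves \eqref{eq:goal} and completes the proof of Theorem \ref{thm:up}. \qed

\end{document}
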